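# The integrality gap of the box-segmentation problem in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well linear programming estimates the least number of boxes whose indicator functions add up to a given $d$-dimensional nonnegative integer array of side length $n$. Up to a factor $O(\log^2 n)$, the worst-case integrality gap is $n^{2/3}$ for $d=3$ and $n^{d-3}$ for every fixed $d\geqslant 7$. The three-dimensional examples have entries $0$, $1$ and $2$. For binary arrays, which have no gap in the plane, we prove a gap bounded away from $1$ in dimension three and a gap $\Omega(n)$ in dimension four.

MSC: 90C27, 90C10, 05B45

## 1 Introduction

Motivated by radiation therapy, Engel [3] studied how to write a nonnegative integer matrix as a sum of few rectangles, and showed that the linear relaxation need not have an integral optimum. Kalinowski [7] proved that it does have one whenever the matrix is binary. His dual solution is built from the chords of a polygon, and we ask how much of his theorem survives outside the plane. Partitioning an orthogonal polyhedron into the fewest boxes is NP-hard [2], so exactness cannot be expected. This does not say how large the gap is, and we know of no earlier work that determines its growth.

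Our main result gives the worst ratio between the integral and the fractional optimum, over all nonnegative integer arrays of side length $n$, up to a factor $O(\log^2 n)$. It is $n^{2/3}$ in dimension three, where the entries $0,1,2$ suffice, and $n^{d-3}$ in every fixed dimension $d\geqslant7$, where entries bounded in terms of $d$ suffice. For $d=4,5,6$ our lower and upper exponents differ by at most $2/3$. For binary arrays we show that Kalinowski's theorem fails by at least a constant factor in dimension three and by a factor $\Omega(n)$ in dimension four.

The closest work we know outside this geometric setting is Watson's separation of nonnegative rank from binary rank [9], which concerns arbitrary product sets. Like him, we use composition with inner products in the manner of [5]. Other borrowed ideas are credited where they occur.

## 2 Notation and problem formulation

Let $[n]=\{0,\dots,n-1\}$. An *array* is a function $A:[n]^d\to\mathbb Z_{\geqslant0}$, and the elements of $[n]^d$ are *cells*. A *box* is a product of $d$ nonempty integer intervals. A *line* is obtained by fixing all coordinates but one. We compare two problems.

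**BSP.** Write $A=\sum_B w_B\mathbf 1_B$, where $B$ ranges over the boxes and $w_B\in\mathbb Z_{\geqslant0}$, with minimum weight $\sum_B w_B$.

**BSP-Relax.** Do the same with real coefficients $w_B\geqslant0$.

Feasible solutions are called *segmentations* and *fractional segmentations*, and the optimal values are $\tau(A)$ and $\tau^*(A)$.

**Theorem 1** ([7])**.** *If $d=2$ and $A$ is binary, then $\tau(A)=\tau^*(A)$.*

Let $\operatorname{gap}_d(n)$ be the supremum of $\tau(A)/\tau^*(A)$ over all nonzero arrays on $[n]^d$. Padding with zeros shows that it is nondecreasing in $n$. Implied constants depend only on $d$, and logarithms have base $2$.

## 3 The case $d=3$

Let $m$ be even and let $n$ be a multiple of $2m$. For $t\in[n]$ put $\alpha(t)=t\bmod 2$ and $\beta(t)=\lfloor t/m\rfloor\bmod2$. With $\varphi(i,j)=ij+i+1$, define

$$f(s,t)=\bigl(\alpha(s)+\alpha(t)+\varphi(\beta(s),\beta(t))\bigr)\bmod 2\ \in\{0,1\},$$

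$$F(x,y,z)=f(x,y)+f(y,z)+f(z,x),\qquad A=\lceil F/2\rceil .$$

The entries of $A$ lie in $\{0,1,2\}$. Divide $[n]^3$ into *blocks* of side $m$. The *type* of a block is the value of $(\beta(x),\beta(y),\beta(z))$ on it. On a block of type $(i,j,k)$,

$$F\equiv ij+jk+ki+i+j+k+1\pmod2 .$$

Thus $F$ is odd on the types $000$ and $111$ and even on the other six, and we call the blocks *odd* and *even* accordingly. Now divide $[n]^3$ into cubes of side $2m$. In each of them the six even blocks form a *ring*, in which every block shares a face with exactly two others.

In this section we identify a cell $x$ with the solid cube $x+[0,1]^3$, so that a box has eight vertices. A box contains an odd number of the eight cells around a lattice point if and only if that point is one of its vertices.

**Lemma 1.** *Suppose an array agrees with $A$ on a ring $U$. In each of its segmentations, at least $m^2/12$ points in the interior of $U$ are vertices of boxes.*

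*Proof.* We may assume $U\subseteq[0,2m]^3$. Choose odd numbers $\xi_1,\xi_2,\xi_3\in[m]$. In the even block of type $(i,j,k)$, mark the *centre* $(\xi_1+im,\xi_2+jm,\xi_3+km)$. Joining the centres of adjacent blocks gives a closed path $\Gamma$ with six sides in the interior of $U$. We claim that $\Gamma$ contains a vertex of a box.

Suppose not. Identify the set $K$ of the eight cells around a centre with $\mathbb F_2^3$ by applying $\alpha$ to each coordinate. The array is $0$ on two opposite cells of $K$ and $1$ on the others. Hence a box that meets $K$ does so in one cell or in two adjacent cells, and the first case would make the centre a vertex. So the boxes induce a perfect matching on the cycle formed by the six nonzero cells. There are two such matchings, namely

$$(c_1,c_2+1,*),\qquad(*,c_2,c_3+1),\qquad(c_1+1,*,c_3),$$

where $c$ is either of the two zero cells. In this way the segmentation selects a zero cell $c$ at each centre.

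Consider two centres that differ in the third coordinate, with selected cells $c$ and $c'$. The box inducing the pair $(c_1,c_2+1,*)$ at the first centre has an edge through that centre in the third direction. Since $\Gamma$ contains no vertex, this edge continues past the second centre. The box therefore induces $(c_1,c_2+1,*)$ there too, and we get $c_1'=c_1$ and $c_2'=c_2$. The other two directions are analogous.

The three even types with first coordinate $i$ are connected by steps in the second and third directions. Hence $c_1=p_i$ depends only on $i$, and similarly $c_2=q_j$ depends only on $j$. Since $A$ vanishes at $c$, we have $p_i+q_j\equiv\varphi(i,j)\pmod 2$. All four pairs $(i,j)$ occur among the even types, and adding the four congruences gives $0\equiv1$. This proves the claim.

There are $(m/2)^3$ choices of $(\xi_1,\xi_2,\xi_3)$. A point on a side of $\Gamma$ with a given direction determines two of the $\xi_i$, so each point lies on at most $3m/2$ of the paths. The lemma follows. $\square$

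**Theorem 2.** *Let $m$ be a positive even integer.*

*(a) For $n=m^3$ there is an array $A:[n]^3\to\{0,1,2\}$ with $\tau^*(A)\leqslant n^2$ and $\tau(A)\geqslant n^{8/3}/768$.*

*(b) There is a binary array $P$ on $[2m]^3$ with $\tau^*(P)\leqslant3m^2$ and $\tau(P)\geqslant3(m-1)^2+m^2/96$. In particular, $\tau(P)/\tau^*(P)\geqslant 289/288-o(1)$.*

*Proof.* (a) Since $f$ equals $1$ on half of its arguments, $F$ is a sum of $3n^2/2$ lines. There are $(n/m)^3/4=n^2/4$ odd blocks. Giving weight $1/2$ to all these lines and blocks yields a fractional segmentation of weight $7n^2/8$. There are $m^6/8$ rings, so by Lemma 1 the boxes of any segmentation have at least $m^8/96$ vertices.

(b) Take $n=2m$, and let $P$ agree with $A$ on the ring $U$ and vanish elsewhere. Each line meets $U$ in a box. Restricting the same half-weight lines to $U$ gives $\tau^*(P)\leqslant3m^2$.

The boundary of $U$ consists of $24$ faces of blocks, each with $(m-1)^2$ lattice points in its relative interior. Exactly three of the eight cells around such a point have entry $1$, so the point is a vertex of some box in every segmentation. Together with Lemma 1 this gives $8\tau(P)\geqslant24(m-1)^2+m^2/12$. $\square$

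## 4 The case $d\geqslant4$

Call an array on $[q]^d$ an *obstruction* if it is a sum of nonnegative real functions of at most three coordinates each, but has no segmentation into lines.

**Lemma 2.** *Fix an obstruction on $[q]^d$. If $q$ divides $n$, its periodic extension $A$ to $[n]^d$ satisfies $\tau(A)\geqslant(n/2q)^d$ and $\tau^*(A)\leqslant Cn^3$, with $C$ independent of $n$.*

*Proof.* A bounded nonnegative function of three coordinates is a combination of $n^3$ boxes with bounded nonnegative coefficients. This gives the bound on $\tau^*$.

Take a segmentation of $A$ and one of the $(n/q)^d$ periods $K$. If every box meeting $K$ spanned $K$ in some direction, the obstruction would have a segmentation into lines. So some box meets $K$ and spans it in no direction. This box has one of its at most $2^d$ corner cells in $K$. $\square$

### 4.1 A binary obstruction for $d=4$

We use the six-point triple system from the extremal theorem of Frankl and Füredi [4]. Its point set is $X=\mathbb Z_5\cup\{\infty\}$, and its triples are $\{\infty,i,i+1\}$ and $\{i,i+1,i+3\}$ for $i\in\mathbb Z_5$. Every four points contain exactly two triples. By cyclic symmetry it suffices to check this for $\{\infty,0,1,2\}$, $\{\infty,0,1,3\}$ and $\{0,1,2,3\}$.

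**Lemma 3.** *There is a binary obstruction on $[6]^4$.*

*Proof.* Identify $[6]$ with $X$, and call a line *admissible* if its three fixed coordinates form a triple of the system. Every cell lies on zero or two admissible lines. For four distinct coordinates this is the property above, and for repeated coordinates it is immediate. Hence half the sum of the admissible lines is a binary array $A_0$.

A line that is not admissible contains a zero of $A_0$: set its free coordinate equal to one of the fixed ones. A segmentation into lines can therefore use only admissible lines, and it must use exactly one of any two that meet. Consider the following admissible lines, whose first coordinate $\infty$ is omitted:

$$01{*},\quad {*}12,\quad 3{*}2,\quad 34{*},\quad {*}40,\quad 1{*}0,\quad 10{*},\quad {*}01,\quad 0{*}1 .$$

Each meets the next, and the last meets the first. As there are nine of them, no such segmentation exists. $\square$

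### 4.2 The general case

We will derive identities on vectors of even parity and then evaluate them at a vector of odd parity. This is in the spirit of Grigoriev's degree lower bounds [6]. For $y\in\{0,1\}^V$, let $|y|$ be the number of ones. A function of $y$ *ignores* $S\subseteq V$ if it does not depend on the coordinates in $S$.

**Lemma 4.** *Let $\mathcal F$ be a family of nonempty, pairwise intersecting subsets of $V$. Let $g:\{0,1\}^V\to\mathbb R$ be a sum of functions each of which ignores a member of $\mathcal F$. If $g(y)=0$ whenever $|y|$ is even, then $g=0$.*

*Proof.* Expand $g$ in the characters $\chi_S(y)=(-1)^{\sum_{v\in S}y_v}$. From $g\,(1+\chi_V)=0$ we get $\hat g(S)=-\hat g(V\setminus S)$. If these coefficients were nonzero, each of $S$ and $V\setminus S$ would avoid a member of $\mathcal F$. Those two members would be disjoint. $\square$

**Lemma 5.** *For every $d\geqslant4$ there is a $d$-dimensional obstruction with entries at most $\frac12\binom d3$.*

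*Proof.* Let $V$ be the set of 3-subsets of $\{1,\dots,d\}$. Join two of them by an edge if they share two elements, and let these two elements be the *label* of the edge. Denote the edge set by $E$. For $u\in\mathbb F_2^E$, let $\partial u\in\{0,1\}^V$ record the degree parities of the edge set $u$. The graph is connected, so the image of $\partial$ consists of all $y$ with $|y|$ even.

For a positive integer $b$, let the coordinate $x_i$ consist of one vector $x_{i,e}\in\mathbb F_2^b$ for each edge $e$ whose label contains $i$. All coordinates have the same number $q$ of values. For $e$ with label $\{i,j\}$ put $u_e(x)=x_{i,e}\cdot x_{j,e}\in\mathbb F_2$, and define

$$A(x)=\tfrac12|\partial u(x)|.$$

This is an integer array. The entry of $\partial u(x)$ at $T\in V$ depends only on the three coordinates in $T$. It remains to show that, for some $b$, there is no segmentation into lines.

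Suppose that for every $b$ we have $A=A_1+\dots+A_d$, where $A_i$ is a nonnegative integer array independent of $x_i$. For uniformly random $x$, write

$$\langle G\rangle(u)=2^{|E|}\,\mathbb E\bigl[G(x)\mathbf 1_{u(x)=u}\bigr].$$

The bits $u_e(x)$ are independent and asymptotically unbiased, so $\langle1\rangle(u)\to1$ as $b\to\infty$.

Let $e$ have label $\{i,j\}$, and let $G$ be $A_i$, $A_i^2$ or $A_iA_j$. When all vectors other than $x_{i,e}$ and $x_{j,e}$ are fixed, $G$ is a bounded function of the first times a bounded function of the second. The matrix $((-1)^{z\cdot z'})_{z,z'\in\mathbb F_2^b}$ has spectral norm $2^{b/2}$. Therefore

$$\langle G\rangle(u)-\langle G\rangle(u+\mathbf 1_e)=O(2^{-b/2}).\tag{1}$$

Pass to a subsequence along which all $\langle A_i\rangle(u)$ and $\langle A_iA_j\rangle(u)$ converge. For $|y|$ even, let $a_i(y)$ and $a_{ij}(y)$ be the averages of these limits over all $u$ with $\partial u=y$. Then

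$$\sum_i a_i(y)=\frac{|y|}2,\qquad \sum_j a_{ij}(y)=\frac{|y|}2\,a_i(y),\tag{2}$$

$$a_{ij}\geqslant0,\qquad a_{ii}\geqslant a_i\geqslant0.\tag{3}$$

The inequality $a_{ii}\geqslant a_i$ is where we use that $A_i$ is integral.

Let $V_i=\{T\in V:i\in T\}$. The sets $V_i$ and $V_i\cap V_j$ induce connected graphs, whose edge labels contain $i$ and $\{i,j\}$, respectively. By (1), the function $a_i$ is invariant under adding, modulo $2$, an even vector supported on $V_i$. The same holds for $a_{ij}$ and $V_i\cap V_j$, also when $i=j$. Hence $a_i$ and $a_{ij}$ extend uniquely to functions on all of $\{0,1\}^V$ that ignore $V_i$ and $V_i\cap V_j$, respectively. The extensions satisfy (3).

They satisfy (2) as well. For the first identity, apply Lemma 4 to the sets $V_i$; since $d\geqslant4$, each coordinate function $y_T$ ignores one of them. For the second, fix $i$ and use the sets $V_i\cap V_j$ with $j\ne i$. These intersect pairwise because $V$ contains all triples. The function $a_{ii}$ ignores all of them, and $y_Ta_i$ ignores $V_i\cap V_j$ whenever $\{i,j\}\not\subseteq T$, which holds for some $j\neq i$.

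Now take $|y|=1$. The second identity gives $a_i(y)/2\geqslant a_{ii}(y)\geqslant a_i(y)$, so $a_i(y)=0$ for all $i$. This contradicts the first identity. $\square$

Lemmas 2, 3 and 5, with padding by zeros, give the following.

**Theorem 3.** *For fixed $d\geqslant4$ and all large $n$, there is an array $A$ on $[n]^d$ with entries at most $\frac12\binom d3$ such that $\tau^*(A)=O(n^3)$ and $\tau(A)=\Omega(n^d)$. For $d=4$ it can be taken to be binary.*

## 5 The upper bound

We now show that Theorem 2(a), and Theorem 3 for $d\geqslant 7$, have the best possible gap exponents. We cut the array into cubes of side $n^{1/3}$ and round in each cube separately.

### 5.1 Two preparatory lemmas

For a function $g$ on an interval, extended by zero, put $\operatorname{var}g=\sum_{t\in\mathbb Z}|g(t+1)-g(t)|$. A nonnegative combination of intervals with weight $w$ has variation at most $2w$. A nonnegative integer function $g$ is a sum of $\frac12\operatorname{var}g$ intervals. We write $\Delta_i$ for the forward difference in direction $i$, and $\operatorname{osc}$ for maximum minus minimum. For a real matrix $M$, extended by zero, put $c(M)=\sum|\Delta_1\Delta_2M|$.

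**Lemma 6.** *If $M$ is a nonnegative integer matrix of size $2^L\times2^L$, then $\tau(M)\leqslant(L+1)\,c(M)$.*

*Proof.* For a dyadic interval $I$ of rows, let $M_I(y)=\min_{x\in I}M(x,y)$. Then $M_I(y+1)-M_I(y)$ lies between the least and the greatest value of $\Delta_2M(x,y)$ for $x\in I$. If $I^+$ is the parent of $I$, it follows that

$$\operatorname{var}(M_I-M_{I^+})\leqslant\sum_y\ \sum_{x,x+1\in I^+}|\Delta_1\Delta_2M(x,y)|.$$

Likewise $\operatorname{var}M_{[2^L]}\leqslant c(M)$. Now $M$ is the sum of $M_{[2^L]}(y)$ and the nonnegative matrices $\mathbf 1_I(x)(M_I-M_{I^+})(y)$. Each of the $L+1$ levels needs at most $c(M)$ rectangles. $\square$

Consider a fractional segmentation of an array on a cube $Q$. Among the $2d$ sides of a box, call those not on the boundary of $Q$ *inner*. A *$j$-corner* of the box is a set of $j$ inner sides perpendicular to $j$ different directions. Put

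$$W_j=\sum_Bw_B\cdot(\text{number of $j$-corners of }B).$$

Thus $W_0$ is the weight, and $W_j=O(W_0)$. For a subcube $R$, define $W_j(R)$ in the same way from the nonempty boxes $B\cap R$, relative to $R$. Suppose $Q$ is divided into $t^d$ equal cubes $R$. Each $j$-corner in one of them comes from a $j$-corner in $Q$, which determines the position of $R$ in $j$ directions. Hence

$$\sum_RW_j(R)\leqslant t^{d-j}W_j.\tag{4}$$

A *slab* is a box with inner sides in at most one direction. Removing slabs before each subdivision is an idea from Chan's algorithm for Klee's measure problem [1]. Here it has to be done with integral coefficients.

**Lemma 7.** *Let $A$ have a fractional segmentation with parameters $W_j$. There is an array $A'$ on the same cube, with a fractional segmentation satisfying $W_2'\leqslant W_2$, $W_3'\leqslant W_3$ and $W_0'=O(W_2)$, such that $\tau(A)\leqslant\tau(A')+O(W_0)$.*

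*Proof.* Write $A=e+\sum_if_i(x_i)$, where the $f_i$ collect the slabs and $e$ collects the other boxes, whose weight is at most $W_2$. Call $t$ a *break* in direction $i$ if the slices $x_i=t$ and $x_i=t+1$ of $A$ do not differ by a constant. At a break, $\Delta_ie$ has oscillation at least $1$, so boxes of $e$ with total weight at least $1$ have a side between the two slices. Hence there are at most $2W_2$ breaks in each direction.

The breaks divide the range of $x_i$ into intervals, within which the slices differ by constants. Let $\psi_i$ map each interval to the position of one of its smallest slices. The maps $\psi_i$ are nondecreasing. With $\psi=(\psi_1,\dots,\psi_d)$ we have

$$A=A\circ\psi+\sum_iu_i(x_i)$$

for nonnegative integer functions $u_i$. The preimage of a box under $\psi$ is empty or a box, and it acquires no new inner sides. Restricting to a line in direction $i$ shows that $\operatorname{var}u_i\leqslant4W_0$. So the $u_i$ cost $O(W_0)$ slabs.

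If $W_2<1/2$, there are no breaks and $A\circ\psi$ is a constant, at most $W_0$. We then take $A'=0$. Otherwise let $g_i=f_i\circ\psi_i$ and put

$$A'=A\circ\psi-\sum_i\lfloor g_i\rfloor=e\circ\psi+\sum_i\{g_i\},$$

where braces denote fractional parts. This array is integral and nonnegative. Each $\{g_i\}$ is a combination of at most $2W_2+1\leqslant4W_2$ slabs with coefficients in $[0,1)$, which gives the bounds on the $W_j'$. Finally $\operatorname{var}\lfloor g_i\rfloor\leqslant2W_0+8W_2=O(W_0)$. $\square$

### 5.2 Rounding in a cube

We distribute the boxes among $d$ colours and round the partial sums with one random shift, as in systematic sampling [8]. The main step is to construct a correction $\Phi$ after which each partial sum is, modulo $1$, almost independent of a majority of the coordinates.

**Lemma 8.** *Let $d=2h+1$ with $h\in\{1,2,3\}$. If an array $A$ on a cube $Q$ of side $s=2^L\geqslant2$ has a fractional segmentation with parameters $W_j$, then*

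$$\tau(A)=O\bigl(s^{h-1}L\,W_0+s^{h+1}L^2\,W_3\bigr).$$

*Proof.* We may assume $A\neq0$, so that $W_0\geqslant1$.

**Step 1: the colours.** Read directions and colours modulo $d$, with representatives $1,\dots,d$, and put $D_p=\{p,\dots,p+h-1\}$. Deleting two points from a cycle of length $2h+1$ leaves $h$ consecutive points. So for each set $N$ of at most two directions we can fix a colour $\pi(N)$ with $N\cap D_{\pi(N)}=\emptyset$.

For a box $B$ meeting a dyadic subcube $R$, let $N(B,R)$ be the set of directions in which $B$ does not span $R$. This set can only shrink when $R$ shrinks. Call $B$ *tame* in $R$ if $|N(B,R)|\leqslant2$, and *wild* otherwise. Let $v(R)$ be the weight of the boxes that are wild in $R$. Then $v$ is monotone under inclusion, and $v(R)\leqslant W_3(R)$.

For $x\in B$, take the largest dyadic cube $R\ni x$ in which $B$ is tame, and give $B$ the colour $\pi(N(B,R))$ at $x$. Let $F_p(x)$ be the weight of the boxes that have colour $p$ at $x$. Put $T_p=F_1+\dots+F_p$, so that $T_0=0$ and $T_d=A$.

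A box that is tame in $R$ has a single colour $p$ on $B\cap R$, and it spans $R$ in the directions of $D_p$. Consequently

$$|F_p(x)-F_p(x')|\leqslant v(R)\quad\text{if $x,x'\in R$ agree outside }D_p.\tag{5}$$

Next let $\square$ denote the alternating sum over the four corner cells of a rectangle in $R$ with directions $i\ne j$. The only tame boxes contributing to $\square T_p$ have $N(B,R)=\{i,j\}$, and all of these have colour $\pi(\{i,j\})$. So one of $\square T_p$ and $\square(A-T_p)$ receives contributions from wild boxes only. As $A$ is integral,

$$\square T_p\text{ is within }2v(R)\text{ of an integer.}\tag{6}$$

**Step 2: the correction.** To a step of any length from $x$ to $x'$ in direction $i$, assign the value $T_i(x')-T_i(x)$. For arbitrary cells $x$ and $x'$, let $\omega(x,x')$ be the total value of the path that changes the coordinates in the order $1,\dots,d$.

Interchanging consecutive steps in directions $i\neq j$ changes the value of a path by $\pm\square(T_i-T_j)$. Merging consecutive steps in the same direction leaves the value unchanged. Both operations keep a path inside $R$. By (6), for $x,x',x''\in R$,

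$$\omega(x,x')+\omega(x',x'')-\omega(x,x'')\text{ is within }O(v(R))\text{ of an integer.}\tag{7}$$

Let $o_\ell(x)$ be the lowest cell of the dyadic cube of side $2^\ell$ containing $x$. With $\theta$ uniform in $[0,1)$, define

$$\Phi(x)=\sum_{\ell=1}^L\omega\bigl(o_\ell(x),o_{\ell-1}(x)\bigr),\qquad S_p=T_p-\Phi+\theta\qquad(0\leqslant p\leqslant d).$$

Fix a dyadic cube $R$ of side $2^r$ with lowest cell $o$. Write $\approx$ for equality modulo $1$ up to an error $O(Lv(R))$. For $x\in R$, the terms of $\Phi(x)$ with $\ell>r$ do not depend on $x$, and by (7) the sum of the others is $\approx\omega(o,x)$. Using (7) once more gives $\Phi(x')-\Phi(x)\approx\omega(x,x')$ for $x,x'\in R$. In particular, if these cells differ only in direction $i$, then

$$S_p(x')-S_p(x)\approx-\sum_{q=p+1}^{i}\bigl(F_q(x')-F_q(x)\bigr).\tag{8}$$

The sum runs cyclically and is empty when $i\equiv p$. Reading it cyclically is legitimate because $\sum_qF_q=A$ is integral.

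If $i\in\{p,\dots,p+h\}$, then $i\in D_q$ for every $q$ in this sum, so the right side is $O(v(R))$ by (5). Let $Z\subseteq R$ be a set of cells that agree outside $\{p,\dots,p+h\}$. Modulo $1$, the values of $S_p$ on $Z$ then lie in a randomly shifted arc of length $O(Lv(R))$. The probability that this arc contains $0$ is at most its length. Hence

$$\mathbb E\operatorname{osc}_Z\{S_p\}=O(Lv(R)).\tag{9}$$

**Step 3: the rounded arrays.** For $p=1,\dots,d$ put

$$A_p=\lfloor S_p\rfloor-\lfloor S_{p-1}\rfloor=F_p+\{S_{p-1}\}-\{S_p\}.$$

These are nonnegative integer arrays, and their sum is $A$ because $S_d=S_0+A$. It suffices to bound $\mathbb E\,\tau(A_p)$ for a fixed $p$.

A *fibre* of $R$ is a maximal set of its cells that agree outside $D_p$. Fibres are boxes, and a cube of side $\rho$ has $\rho^{h+1}$ of them. By (5) and (9), every fibre $Z$ of $R$ satisfies

$$\mathbb E\operatorname{osc}_ZA_p=O(Lv(R)).\tag{10}$$

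Let $M(x)$ be the minimum of $A_p$ on the fibre of $Q$ through $x$. Then

$$A_p-M=\sum_Z\Bigl(\min_ZA_p-\min_{Z^+}A_p\Bigr)\mathbf 1_Z.$$

Here $Z$ runs over the fibres of all proper dyadic subcubes, and $Z^+$ is the fibre of the parent cube that contains $Z$. Each $Z^+$ occurs $2^h$ times. By (4) and (10), the expected weight of this segmentation is

$$O\Bigl(\sum_{\rho=2,4,\dots,s}\rho^{h+1}L\,(s/\rho)^{d-3}W_3\Bigr)=O(s^{h+1}L^2W_3),$$

since $d-3\leqslant h+1$.

**Step 4: the array $M$.** This array depends only on the $h+1$ coordinates outside $D_p$, which include $i=p+h$ and $j=p-1$. It is therefore determined by its restrictions to $s^{h-1}$ planes $\Pi$ with directions $i$ and $j$. Segmentations of these matrices extend along $D_p$ to a segmentation of $M$. By Lemma 6, it remains to show that

$$\mathbb E\,c(M|_\Pi)=O(W_0+s^2LW_3).\tag{11}$$

The function $c$ is a seminorm, bounded by four times the sum of the absolute entries. So we may change each entry by an amount of expected absolute value $O(LW_3)$. By (10) with $R=Q$, we may thus replace $M$ by $A_p=F_p+\{S_{p-1}\}-\{S_p\}$, and we treat the three terms separately.

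From $F_p$ we discard the boxes that are wild in $Q$. The rest contributes at most $4W_0$ to $c$.

By (9), we may replace $\{S_p\}$ by the matrix that is constant in direction $i$ and agrees with $\{S_p\}$ on one line $\Lambda\subseteq\Pi$ of direction $j$. This matrix contributes $2\operatorname{var}(\{S_p\}|_\Lambda)$. For real $a$ and $a'$, the expectation of $|\{a+\theta\}-\{a'+\theta\}|$ is at most twice the distance from $a-a'$ to the nearest integer. Summing (8) over consecutive cells $x,x'$ of $\Lambda$, and separating tame from wild boxes, we obtain

$$\mathbb E\operatorname{var}(\{S_p\}|_\Lambda)\leqslant2+2\sum_q\sum_{x,x'}|F_q(x')-F_q(x)|+O(sLW_3)=O(W_0+sLW_3).$$

The term $\{S_{p-1}\}$ is handled in the same way, with $i$ and $j$ interchanged. This proves (11). $\square$

### 5.3 Proof of the main result

**Theorem 4.** *Fix $d\geqslant3$ and let $h=\min\{3,\lfloor(d-1)/2\rfloor\}$. For $n\geqslant2$, every array $A$ on $[n]^d$ satisfies*

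$$\tau(A)=O\bigl(n^{\,d-2-h/3}\log^2n\bigr)\cdot\tau^*(A).$$

*Proof.* Let $k=\tau^*(A)$. Fixing $d-2h-1$ coordinates splits $A$ into $n^{d-2h-1}$ arrays of dimension $2h+1$, each with fractional optimum at most $k$. So we may assume $d=2h+1$. After padding, we may also assume $n=s^3$ with $s=2^L$.

Start with an optimal fractional segmentation, and process the cubes of side $\rho=n,n/2,\dots,s$ in turn. At each stage, replace the array on every current cube by the array given by Lemma 7. Then, if $\rho>s$, divide every cube into $2^d$ equal cubes.

By (4) and Lemma 7, the sums over the cubes of side $\rho$ satisfy

$$\sum W_2=O\bigl(k(n/\rho)^{d-2}\bigr),\qquad\sum W_3=O\bigl(k(n/\rho)^{d-3}\bigr).$$

After the replacement, $\sum W_0=O(k(n/\rho)^{d-2})$. The same bound holds before it, because the preceding subdivision multiplied the weight by at most $2^d$. Summing a geometric series, all replacements together cost $O(k(n/s)^{d-2})$ boxes.

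Finally, apply Lemma 8 to the cubes of side $s$. Since $n/s=s^2$, the total number of boxes is

$$O\bigl(kL\,s^{h-1}s^{2(2h-1)}+kL^2s^{h+1}s^{2(2h-2)}\bigr)=O(kL^2s^{5h-3}),$$

and $s^{5h-3}=n^{d-2-h/3}$. $\square$

Theorems 2, 3 and 4 now give the main result.

**Corollary 1.** *For nonnegative integer arrays,*

$$\Omega(n^{2/3})\leqslant\operatorname{gap}_3(n)\leqslant O(n^{2/3}\log^2n),$$

*and for every fixed $d\geqslant7$,*

$$\Omega(n^{d-3})\leqslant\operatorname{gap}_d(n)\leqslant O(n^{d-3}\log^2n).$$

*The lower bounds hold already for entries at most $2$ and at most $\frac12\binom d3$, respectively.*

For $d=4,5,6$ the same theorems place the exponent in $[1,\frac53]$, $[2,\frac73]$ and $[3,\frac{10}3]$, and we have not determined it. We also leave open whether the gap for three-dimensional binary arrays is bounded.
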